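# The Price of Not Knowing Which Priors Are Reliable: Exact Polynomial-Time Risk in Orthogonal Sparse Regression, Assuming Hypergraph Planted Clique Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Earlier studies often supply several lists of candidate variables, and the analyst does not know which lists to trust. We determine what this ignorance costs in sparse Gaussian regression with an orthogonal design. An unknown subcollection of the lists is reliable, meaning that each of its members contains all $s$ relevant variables. The other lists are arbitrary. All sizes grow as powers of the dimension $p$, and the subcollection is polynomially smaller than $s$.

With unlimited computation, the cost is $o(s\log p)$. In polynomial time, we attain the larger of the oracle risk and $2\rho s\log p$, up to $o(s\log p)$, where $\rho$ is a rescaled Ingster–Donoho–Jin detection boundary. Under the hypergraph planted clique conjecture, no polynomial-time estimator has a smaller leading constant, and the same constant is the threshold for efficient variable selection with $o(s)$ errors. The Multi-Prior Lasso has a strictly larger worst-case constant, however it is tuned. For a truncated loss, the minimax results extend to linear and logistic regression with independent Gaussian covariates, weak signals, and a sample size polynomially larger than $s^2$.

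## 1 Introduction

A genomic study is rarely the first on its subject. Published analyses provide lists of candidate genes, called priors, that can compensate for a small sample and weak signals. Reliable lists are especially useful in combination. Each may contain many irrelevant genes, while the genes on which they agree form a much smaller set. Intersecting with a single unreliable list, however, can discard most of the signal.

The Prior Lasso of Jiang, He and Zhang (2016) incorporates one prior. The Multi-Prior Lasso of Xu, Liang, Ma and Zhang (2026) incorporates several, learning a weight for each by an efficient algorithm. Their theory gives a weak oracle property when some priors already yield accurate estimates on their own. Other methods turn external information into penalty weights (Bergersen, Glad and Lyng, 2011; Needell, Saab and Woolf, 2017; Tay et al., 2023). Jenatton, Audibert and Bach (2011) designed norms for families of supports that are closed under intersection. The closest precise risk calculations known to us are those of Banerjee, Mukherjee and Sun (2020), who use one auxiliary sequence to group the variables and choose a threshold for each group. With one sequence, the groupings can be enumerated. With many priors, there are exponentially many subcollections to consider.

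This paper asks how much accuracy an efficient method must lose because it is not told which priors are reliable. We answer the question for orthogonal designs, when reliable priors contain all relevant variables and all sizes are powers of $p$.

First, an unrestricted method loses nothing on the scale $s\log p$. Second, we construct a polynomial-time estimator whose risk is governed by the boundary for *detecting* a sparse mixture (Ingster, 1997; Donoho and Jin, 2004). It needs no knowledge of the sparsity or of the quality of the priors. Third, we prove that its leading constant is optimal under the hypergraph planted clique conjecture. Finally, we obtain the corresponding selection threshold, show that weighting single-prior fits cannot reach this constant, and extend the minimax results to generalized linear models (GLMs) with Gaussian covariates and weak signals.

Reductions from planted clique to statistical problems were developed by Berthet and Rigollet (2013) and Ma and Wu (2015), and they usually determine rates. To determine a constant, our reduction must preserve the signal amplitude exactly. Brennan and Bresler (2020) unfolded hypergraphs into unbalanced bipartite graphs. They also conjectured that certain forms of leaked information about a clique preserve hardness when overlaps are small. We build on both ideas. The new step uses unfoldings of all orders at once to simulate the highly nonuniform information that the regression data leak about the support.

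Section 2 presents the model, the estimator and the results. Section 3 discusses their scope. All proofs are in the appendices. The study is theoretical and reports no numerical experiments.

## 2 Methodology

Let $Y=X\beta+\varepsilon$, where $X^\top X=nI_p$ and $\varepsilon\sim N(0,I_n)$. With $\theta=\sqrt n\,\beta$, a sufficient statistic is
$$W=n^{-1/2}X^\top Y=\theta+Z,\qquad Z\sim N(0,I_p).$$
Let $S$ be the support of $\theta$. We also observe $M$ nonrandom priors $\mathcal X=(\mathcal X_1,\dots,\mathcal X_M)$, each a subset of $\{1,\dots,p\}$.

Let $\Theta$ be the set of pairs $(\mathcal X,\theta)$ such that $|S|\le s$ and some nonempty $\mathcal A\subset\{1,\dots,M\}$ with $|\mathcal A|\le k$ satisfies
$$S\subset\mathcal X_m\ \text{ and }\ |\mathcal X_m|\le h\quad(m\in\mathcal A),\qquad\Big|\bigcap_{m\in\mathcal A}\mathcal X_m\Big|\le t .$$
The priors in $\mathcal A$ are called reliable. Each narrows the search to $h$ variables, and together they narrow it to $t$. This notion of reliability concerns the lists themselves, whereas that of Xu et al. (2026) concerns the fits that they produce. We measure performance by
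$$R(\hat\theta)=\sup_{(\mathcal X,\theta)\in\Theta}\frac{E\|\hat\theta-\theta\|_2^2}{2s\log p}.$$
Throughout, $\mu_r=\sqrt{2r\log p}$, and $\operatorname{soft}_\lambda$ denotes soft thresholding at level $\lambda$.

### 2.1 The proposed estimator

We judge a prior by the variables that it would remove. Starting from one prior, we intersect with another only if a test finds no signal among the variables that would be lost. Large removals are made first, so that later tests examine smaller sets and have more power. Algorithm 1 in Section 2.3 implements this idea and returns a family $\mathcal U$ of candidate sets.

For a set $U$, let $\hat\theta_{U,\lambda}(W)$ apply $\operatorname{soft}_\lambda$ on $U$ and $\operatorname{soft}_{\mu_1}$ elsewhere. This is a Lasso with two penalty levels. Put
$$L=\lceil\log_2p\rceil+1,\qquad \Lambda=\{\sqrt i:\ i=0,1,\dots,\lceil2\log(2p)\rceil\},\qquad\sigma^2=1+L^{-2}.$$
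Following Nemirovski (2000), draw an independent $Z'\sim N(0,I_p)$ and form the independent vectors
$$W'=(W+Z'/L)/\sigma,\qquad W''=W-LZ'.$$
Run Algorithm 1 on $W'$. The proposed estimator $\hat\theta^{\,*}$ is the point closest to $W''$ among
$$\{\sigma\hat\theta_{U,\lambda}(W'):\ U\in\mathcal U,\ \lambda\in\Lambda\}.\tag{1}$$

### 2.2 Statistical properties

All limits are taken as $p\to\infty$. Polynomial-time procedures may be randomized. As is customary in reductions to Gaussian models, we ignore finite precision: arithmetic operations, evaluations of elementary functions and of the normal distribution function, and uniform or normal draws have unit cost.

**Condition 1.** For fixed rational numbers $0<\kappa<\alpha\le\tau<\gamma\le1$ and $\kappa_1\ge\kappa$,
$$k=\lfloor p^\kappa\rfloor,\quad s=\lfloor p^\alpha\rfloor,\quad t=\lfloor p^\tau\rfloor,\quad h=\lfloor p^\gamma\rfloor,\quad M=\lfloor p^{\kappa_1}\rfloor .$$

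For the next condition, consider a $d$-uniform hypergraph on $v$ vertices. Under $H_0$, edges are present independently with probability $1/2$. Under $H_1$, a uniformly random set of $\lfloor v^{1/2-\zeta}\rfloor$ vertices is in addition made into a clique.

**Condition 2 (hypergraph planted clique conjecture).** For every fixed $d\ge2$ and $\zeta\in(0,1/2)$, and every polynomial-time test of $H_0$ against $H_1$, the sum of the two error probabilities has a positive limit inferior as $v\to\infty$.

This is a weak form of the conjecture of Zhang and Xia (2018), as stated by Luo and Zhang (2020). The case $d=2$ is the planted clique conjecture. It is an average-case assumption, distinct from the worst-case hyperclique hypothesis refuted by Fischer (2026).

Put $A=\alpha-\kappa$ and $D=\gamma-\kappa$, and define
$$\rho=\begin{cases}(\sqrt D-\sqrt A)^2,&A\le D/4,\\ D/2-A,&D/4<A<D/2,\\ 0,&A\ge D/2.\end{cases}\tag{2}$$
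When $\rho>0$, the amplitude $\mu_\rho$ is the classical boundary for detecting $s/k$ signals among $h/k$ variables.

**Theorem 2.1.** Assume Condition 1.

1. The minimax risk satisfies $\inf_{\hat\theta}R(\hat\theta)\to\tau-\alpha$. The limit is the same if $\mathcal A$ is revealed.
2. The estimator $\hat\theta^{\,*}$ runs in polynomial time, uses none of $s,t,h,k$, and satisfies
$$\limsup R(\hat\theta^{\,*})\le\max(\tau-\alpha,\rho).$$
3. Under Condition 2, every polynomial-time estimator satisfies
$$\liminf R(\hat\theta)\ge\max(\tau-\alpha,\rho).$$
4. If $M\ge h$ and Condition 2 is assumed only for $d=2$, every polynomial-time estimator satisfies $\liminf R(\hat\theta)\ge\rho_2$, where $\rho_2=(\sqrt{D-A}-\sqrt A)_+^2$.

Under Condition 2, the price of unknown reliability is therefore $2\{\rho-(\tau-\alpha)\}_+\,s\log p+o(s\log p)$. Part 3 applies even when $M=k$, so that the number of priors can be an arbitrarily small power of $p$. The constant $\rho_2$ is positive exactly when $\rho$ is. Thus, when $t=s$ and $M\ge h$, the ordinary planted clique conjecture already shows that risk $o(s\log p)$ is efficiently attainable if and only if $2\alpha\ge\gamma+\kappa$.

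For variable selection, let $\Theta_r$ be the part of $\Theta$ on which $|\theta_j|\ge\mu_r$ for all $j\in S$, and put $H_r(\hat S)=\sup_{\Theta_r}E|\hat S\triangle S|/s$.

**Theorem 2.2.** Assume Condition 1 and fix $r>0$.

1. If $r>\tau-\alpha$, some selector has $H_r\to0$. If $r<\tau-\alpha$, every selector has $\liminf H_r\ge1$.
2. If $r>\max(\tau-\alpha,\rho)$, some polynomial-time selector has $H_r\to0$. If $r<\max(\tau-\alpha,\rho)$ and Condition 2 holds, every polynomial-time selector has $\liminf H_r\ge1$.

These selectors may depend on the exponents. The value $1$ is achieved by selecting nothing. Without priors, the estimation constant and the selection threshold both equal $1-\alpha$ (Donoho et al., 1992; Ji and Jin, 2012). With one reliable prior, they equal $\gamma-\alpha$.

In the present model, the Multi-Prior Lasso has the form
$$\hat\theta^{\rm MPL}=\operatorname{soft}_\lambda(\widetilde W),\qquad\widetilde W=\frac{W+\eta\sum_mw_m\hat\theta_m}{1+\eta}.$$
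Here $w$ is a probability vector, and $\hat\theta_{m,j}$ equals $W_j$ for $j\in\mathcal X_m$ and $\operatorname{soft}_{\nu_m}(W_j)$ otherwise.

**Proposition 2.3.** Under Condition 1, $\liminf R(\hat\theta^{\rm MPL})\ge\gamma-\alpha$ for every data-dependent choice of $w$ and of $\eta,\lambda,\nu_1,\dots,\nu_M\ge0$.

In the worst case, then, weighting the priors does no better than using one reliable prior. Since $\max(\tau-\alpha,\rho)<\gamma-\alpha$, the proposed estimator has a strictly smaller constant. This comparison requires no conjecture.

**A Toy Example.** Take $h=p^{0.8}$, $s=t=p^{0.3}$ and $k=M=p^{0.1}$. The risk constant is $0.7$ without priors and at least $0.5$ for the Multi-Prior Lasso. The proposed estimator attains $0.15$, which is the best polynomial-time value under Condition 2. Exhaustive search attains $0$.

We next allow $p\gg n$. Consider i.i.d. observations with $X_i\sim N(0,I_p)$ and
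$$f(Y_i\mid X_i)=\exp\{Y_iX_i^\top\beta-b(X_i^\top\beta)+c(Y_i)\}.$$

**Condition 3.** The function $b''$ is positive and bounded on $\mathbb R$, and the response law at $\beta=0$ can be sampled in polynomial time. Moreover, $n=\lfloor p^{\alpha_1}\rfloor$ for a rational $\alpha_1>2\alpha$.

This covers logistic regression and linear regression with unit noise variance. Define
$$R_{\rm GLM}(\hat\beta)=\sup E\min\Big\{2,\ \frac{nb''(0)\|\hat\beta-\beta\|_2^2}{2s\log p}\Big\},$$
where the supremum is over $(\mathcal X,\beta)\in\Theta$ with $\|\beta\|_2\le n^{-1/4}/\log n$.

**Theorem 2.4.** Under Conditions 1 and 3, all four parts of Theorem 2.1 hold with $R_{\rm GLM}$ in place of $R$. The estimator in part 2 is $\hat\theta^{\,*}(X^\top e/\|e\|_2)/\|e\|_2$, where $e_i=Y_i-b'(0)$; it is set to zero if $e=0$.

### 2.3 Computation

Let $\pi_u(x)=\Pr(|x+Z_1|>u)$ and $N_\ell=2^{1-\ell}p$.

**Algorithm 1 (input $W$ and $\mathcal X$).** Form random folds $F_1,\dots,F_L$ in turn, placing each unassigned variable in the current fold independently with probability $L^{-2}$. Let $F_0$ contain the remaining variables. For each starting index $m_0\le M$, set $U_0=\mathcal X_{m_0}$ and perform the following steps for $\ell=1,\dots,L$.

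- **Step 1 (test).** For each $m$, put $B_m=U_{\ell-1}\setminus\mathcal X_m$ and $Q_{m,u}=\#\{j\in B_m\cap F_\ell:|W_j|>u\}$. Admit prior $m$ if $|B_m|\le N_\ell$ and
$$\sqrt{Q_{m,u}}\le\sqrt{L^{-2}|B_m|\pi_u(0)}+L\qquad\text{for all }u\in\Lambda.$$
- **Step 2 (intersect).** Set $U=U_{\ell-1}$ and go through the admitted priors once. Whenever $|U\setminus\mathcal X_m|>N_\ell/2$, replace $U$ by $U\cap\mathcal X_m$.
- **Step 3 (discard the used fold).** Set $U_\ell=U\setminus F_\ell$.

Return the family $\mathcal U$ consisting of the empty set and the sets $U_\ell\cap F_0$, $0\le\ell\le L$, from all starting indices.

The cost is $O(M^2pL^2)$ operations. Step 1 is a variance-stabilized form of higher criticism. Step 2 uses greedy set cover to learn a conjunction, as in Haussler (1988), and processes sets by size, as in Cormode, Karloff and Wirth (2010). Processing by size limits the procedure to $L$ adaptive rounds, so every round can use fresh variables.

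## 3 Discussion

The detection boundary enters an estimation problem because an efficient method can safely apply a prior once it can check that the excluded variables carry little signal. In the least favorable case, there are about $k$ such checks, each involving $h/k$ variables and $s/k$ signals. Below the boundary, the useful subcollection can still be found by examining many priors jointly, but Condition 2 rules out doing so efficiently.

The results are asymptotic and worst-case. The logarithmic factors in Algorithm 1 were chosen for the proof, and we make no claim about its performance in small samples. The hard instances use polynomially many, heavily overlapping priors. With only $O(\log p)$ priors, exhaustive search is itself efficient. We have not determined the constant for correlated designs, or for reliable priors that omit some relevant variables. We also do not know whether the ordinary planted clique conjecture yields the full constant $\rho$.

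## Appendix A. Upper bounds

We use two standard inequalities. If $Q$ is a sum of independent Bernoulli variables, then
$$\Pr\big(|\sqrt Q-\sqrt{EQ}|>x\big)\le2e^{-x^2}.\tag{3}$$
This follows from Chernoff's bound and $y\log(y/m)-y+m\ge(\sqrt y-\sqrt m)^2$. For $\lambda\ge0$, soft thresholding satisfies (Johnstone, 2019, Chapter 8)
$$E\{\operatorname{soft}_\lambda(x+Z_1)-x\}^2\le e^{-\lambda^2/2}+\min(x^2,1+\lambda^2).\tag{4}$$

Let $\mathcal F_\ell$ be generated by $F_1,\dots,F_\ell$ and the observations in these folds. Put $S_r=\{j:|\theta_j|\ge\mu_r\}$.

**Lemma A.1.** For every $r>\rho$, there is an $\mathcal F_L$-measurable $U^*\in\mathcal U$ with $|U^*|\le2t$ and $E|S_r\setminus U^*|=o(s)$, uniformly over $\Theta$.

*Proof.* Since $S_r$ decreases with $r$ and $\rho<D$, we may assume $r<D$. Consider a run started from some $m_0\in\mathcal A$.

The set $U_{\ell-1}$ is $\mathcal F_{\ell-1}$-measurable and disjoint from the earlier folds. Given $\mathcal F_{\ell-1}$, the count $Q_{m,u}$ is therefore a sum of independent Bernoulli variables with mean
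$$\bar Q_{m,u}=L^{-2}\sum_{j\in B_m}\pi_u(\theta_j).$$
Let $\mathcal E$ be the event that $|Q_{m,u}^{1/2}-\bar Q_{m,u}^{1/2}|\le L$ for all $\ell,m,u$. By (3), $\Pr(\mathcal E^c)\le2LM|\Lambda|e^{-L^2}=o(1)$. We work on $\mathcal E$.

*The candidate set shrinks.* We claim that $|U_{\ell-1}\setminus\mathcal X_m|\le N_\ell$ for all $m\in\mathcal A$ and $\ell\le L+1$. This is trivial for $\ell=1$. If it holds at stage $\ell$, each reliable prior is admitted, because its set $B_m$ contains no signal. After Step 2, that prior excludes at most $N_\ell/2=N_{\ell+1}$ remaining variables. The claim follows, and hence
$$|U_{\ell-1}|\le t+kN_\ell .$$
Since $N_{L+1}<1$, we also have $|U_L|\le t$. Let $\ell^*\ge0$ be the first index with $|U_{\ell^*}|\le2t$.

*Few priors are applied.* For $1\le\ell\le\ell^*$, we have $|U_{\ell-1}|>2t$, so $|U_{\ell-1}|\le\min(h,2kN_\ell)$. Each prior applied in Step 2 removes more than $N_\ell/2$ variables. The number $k_\ell$ of applied priors thus satisfies $k_\ell\le\min(2h/N_\ell,4k)$. In particular,
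$$k_\ell\le4k,\qquad k_\ell\sqrt{N_\ell}\le\sqrt{8kh}.\tag{5}$$

*Few strong signals are removed.* Put $q=\min(4r,D)>r$, and choose $u\in\Lambda$ with $|u^2-2q\log p|\le1$. Gaussian tail estimates give
$$\pi_u(0)=p^{-q+o(1)},\qquad\Delta:=\pi_u(\mu_r)-\pi_u(0)=p^{-(\sqrt q-\sqrt r)^2+o(1)}.$$
For an admitted prior, write $Q^0=L^{-2}|B_m|\pi_u(0)$. Then $\bar Q_{m,u}^{1/2}\le (Q^0)^{1/2}+2L$. Since $\pi_u(x)$ increases with $|x|$,
$$L^{-2}|B_m\cap S_r|\,\Delta\le\bar Q_{m,u}-Q^0\le4L^2\big\{\sqrt{N_\ell\pi_u(0)}+1\big\}.$$
By (5), the number of elements of $S_r$ removed in Step 2 up to stage $\ell^*$ is at most
$$4L^5\Delta^{-1}\big\{\sqrt{8kh\,\pi_u(0)}+4k\big\}=p^{\kappa+g+o(1)},\qquad g=\frac{D-q}2+(\sqrt q-\sqrt r)^2 .$$
This is $o(s)$, because $g<A$ in each of the following cases.

- If $4r\le D$, then $g=D/2-r<A$, since $r>\rho\ge D/2-A$.
- If $4r>D$ and $A\le D/4$, then $g=(\sqrt D-\sqrt r)^2<A$, since $\sqrt r>\sqrt D-\sqrt A$.
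- If $4r>D$ and $A>D/4$, then $g=(\sqrt D-\sqrt r)^2<D/4<A$.

Set $U^*=U_{\ell^*}\cap F_0$ on $\mathcal E$, and $U^*=\emptyset$ otherwise. Since $S\subset U_0$ and $E|S\setminus F_0|\le s/L$, the lemma follows. ∎

**Proof of the upper bounds in Theorem 2.1.** Fix $r>\rho$. Let $\lambda$ be the smallest element of $\Lambda$ with $\lambda^2\ge2\log(2t/s)$, so that $\lambda^2=2(\tau-\alpha)\log p+O(1)$.

Given the folds, the threshold at each coordinate is independent of the observation there. Indeed, it is constant outside $F_0$, and $U^*$ uses no observation in $F_0$. Hence (4) gives
$$E\|\hat\theta_{U^*,\lambda}(W)-\theta\|_2^2\le1+s+s\max(1+\lambda^2,\mu_r^2)+(1+2\log p)\,E|S_r\setminus U^*|.$$
By Lemma A.1, the right side is $2\{\max(\tau-\alpha,r)+o(1)\}s\log p$. The class $\Theta$ is invariant under scaling of $\theta$, and $W'\sim N(\theta/\sigma,I_p)$ with $\sigma\to1$. The same bound therefore holds for $E\|v_*-\theta\|_2^2$, where $v_*$ is the candidate in (1) closest to $\theta$.

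Condition on the candidates, of which there are at most $I=|\mathcal U||\Lambda|$. Let $\xi$ be the maximum of $\langle W''-\theta,v-v_*\rangle_+/\|v-v_*\|_2$ over candidates $v\ne v_*$, with $\xi=0$ if there are none. The Gaussian maximal inequality gives $E\xi^2=O(L^2\log I)$. By the definition of $\hat\theta^{\,*}$,
$$\|\hat\theta^{\,*}-\theta\|_2^2-\|v_*-\theta\|_2^2\le2\xi\big(\|\hat\theta^{\,*}-\theta\|_2+\|v_*-\theta\|_2\big).$$
Thus $\|\hat\theta^{\,*}-\theta\|_2\le\|v_*-\theta\|_2+2\xi$. Since $L^2\log I=o(s)$, part 2 follows from Minkowski's inequality on letting $r\downarrow\rho$.

For part 1, replace $\mathcal U$ by the family of all intersections of at most $k$ priors. It contains a set $U^*\supset S$ of size at most $t$, for which (4) gives risk at most $1+s+s(1+\lambda^2)$. The same selection argument applies, since $L^2\log I=p^{\kappa+o(1)}=o(s)$. ∎

**Proof of the upper bounds in Theorem 2.2.** Use the family of all intersections of at most $k$ priors for part 1, and Algorithm 1 applied to $W$ for part 2. Fix $q\in(\tau-\alpha,r)$ and put $\hat S_U=\{j\in U:|W_j|>\mu_q\}$. Let $\hat S$ be the largest of these sets over $U\in\mathcal U$ with $|U|\le2t$.

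Given $\mathcal F_L$, each count $|\hat S_U\setminus S|$ is binomial with mean at most $2tp^{-q}=o(s)$. Apply (3) with $x^2=\log|\mathcal U|+L^2=o(s)$. It shows that the maximum $V$ of these counts has $EV=o(s)$. Since $|\hat S|\ge|\hat S_{U^*}|$,
$$|\hat S\triangle S|\le|S\setminus\hat S_{U^*}|+2V .$$
The first term has expectation $o(s)$, because $E|S\setminus U^*|=o(s)$ and $q<r$. ∎

## Appendix B. Lower bounds

**Proposition B.1.** Assume Condition 1, let $r>0$ be rational, and put $\mu=\mu_r$. The inequality
$$\liminf_{p\to\infty}\ \sup_{(\mathcal X,\theta)\in\Theta,\ \theta\in\{0,\mu\}^p}\frac{E\|\hat\theta-\theta\|_2^2}{s\mu^2}\ge1\tag{6}$$
holds in each of the following cases:

- (a) $r<\tau-\alpha$, and $\hat\theta$ is arbitrary and may use $\mathcal A$;
- (b) $r<\rho$, Condition 2 holds, and $\hat\theta$ runs in polynomial time;
- (c) $r<\rho_2$, $M\ge h$, Condition 2 holds for $d=2$, and $\hat\theta$ runs in polynomial time.

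Letting $r$ increase to its bound gives the lower bounds in Theorem 2.1. Those in Theorem 2.2 follow by taking $\hat\theta=\mu\mathbf 1_{\hat S}$, after increasing $r$ slightly to a rational number.

In proving (6), we may clip $\hat\theta$ to $[0,\mu]^p$. We also need the following calculation. Suppose that each $j$ belongs to $S$ independently with probability $\epsilon\le1/2$, and $W=\mu\mathbf 1_S+Z$. Given $W$, the memberships are independent, with probabilities
$$\epsilon_j=\Pr(j\in S\mid W_j)\le\min\{1,2\epsilon e^{\mu W_j-\mu^2/2}\}.$$
For $0<x\le1$, the inequality $\min(1,y)\le y^x$ gives
$$E\epsilon_j^2=\epsilon\,E(\epsilon_j\mid j\in S)\le2\epsilon^{1+x}p^{rx(1+x)}.\tag{7}$$

### B.1 Proof of (a)

This is the classical argument. Let every prior equal $\{1,\dots,t\}$, take $\mathcal A=\{1\}$, and draw $S$ within this set with $\epsilon=(1-\delta)s/t$. For small $x$, (7) gives $E\epsilon_j^2=o(\epsilon)$. The Bayes risk is therefore
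$$\mu^2\sum_{j\le t}E(\epsilon_j-\epsilon_j^2)=(1-\delta-o(1))s\mu^2.$$
The loss is at most $p\mu^2$, and $\Pr(|S|>s)=o(1/p)$. Letting $\delta\downarrow0$ proves (6). ∎

### B.2 Proof of (b)

Suppose that the supremum in (6) is at most $1-3\delta$ for infinitely many $p$, where $\delta\in(0,1/3)$ is rational. Call these values of $p$ good. We construct a test that contradicts Condition 2.

*Parameters.* Choose a rational $\kappa'\in(0,\kappa)$ so close to $\kappa$ that $r<\rho'$, where $\rho'$ is (2) evaluated at $A'=\alpha-\kappa'$ and $D'=\gamma-\kappa'$. We use $G$ blocks of $p_0$ variables, with
$$G=\lfloor p^{\kappa'}\rfloor,\qquad p_0=\lfloor h/G\rfloor,\qquad s_0=(1-\delta)s/G,\qquad\epsilon=s_0/p_0 .$$
For $x=\min\{1,\sqrt{A'}/(\sqrt{D'}-\sqrt{A'})\}$, we have $\rho'=D'/(1+x)-A'/x$. Thus (7) yields, for some $c>0$ and all large $p$,
$$E\sum_{j\le p_0}\epsilon_j^2\le p^{A'-x(D'-A')+rx(1+x)+o(1)}=p^{-x(1+x)(\rho'-r)+o(1)}\le p^{-c}.\tag{8}$$
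Fix a positive rational $\nu\le\min\{c/3,(\kappa-\kappa')/2\}$ and an integer $d$ with $\nu(d-2)>2$. Put
$$N=\lfloor p^\nu\rfloor,\qquad\zeta=1/(4d),\qquad\omega=\lfloor(3N)^{1/2-\zeta}\rfloor,\qquad\omega_0=\lfloor\omega/4\rfloor .$$

For $\omega_1\in[\omega_0,\omega]$, define a law $\mathcal D(\omega_1)$ for one block $(W,C)$ as follows. Draw $S\subset\{1,\dots,p_0\}$ with inclusion probability $\epsilon$, and set $W=\mu\mathbf 1_S+Z$. Independently draw a uniform $\omega_1$-subset $K$ of $\{1,\dots,N\}$ and an $N\times p_0$ matrix of independent uniform signs. Obtain $C$ by overwriting the entries in $K\times S$ with $+1$.

*Step 1: the estimator finds part of the support of a block.* Take $G$ independent blocks on disjoint sets of variables, and set $\theta=0$ elsewhere. For block $i$ and row $m$, form a prior containing all variables of the other blocks and those variables $j$ of block $i$ with $C^{(i)}_{mj}=1$. These $GN\le M$ priors have size at most $h$. Let the remaining priors be empty.

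Let $\mathcal A$ consist of $\lceil3\log_2p\rceil$ rows from the set $K$ of each block, so that $|\mathcal A|\le k$. Their intersection contains the support, and it contains any other given variable with probability at most $p^{-3}$. The support has more than $s$ elements with probability $o(1/p)$. Hence $(\mathcal X,\theta)\in\Theta$ with probability $1-o(1/p)$. This pair is independent of the noise, so the average risk at a good $p$ is at most $\{(1-3\delta)s+o(1)\}\mu^2$.

Given a single block from $\mathcal D(\omega_1)$, put it in a uniformly random position, simulate everything else, and run $\hat\theta$. Let $v$ be the restriction of $\hat\theta/\mu$ to the given block. For large good $p$,
$$E\|v-\mathbf 1_S\|_2^2\le(1-2\delta)s_0.$$
By Markov's inequality and binomial concentration, with probability at least $3\delta/4$,
$$\|v-\mathbf 1_S\|_2^2\le(1-\delta)s_0\qquad\text{and}\qquad\big||S|-s_0\big|\le\delta s_0/4 .$$
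Put $J=\{j:v_j\ge\delta/8\}$. On this event, $\|v\|_2^2\le9s_0$ and
$$|S\setminus J|\le\frac{(1-\delta)s_0}{(1-\delta/8)^2}\le(1-3\delta/4)s_0.$$
With $C_0=576/\delta^2$, it follows that
$$|J|\le C_0s_0,\qquad|J\cap S|\ge\delta s_0/2.\tag{9}$$

*Step 2: this success can be verified.* Raise an alarm if $|J|\le C_0s_0$ and some set $K'$ of $\omega_0$ rows satisfies
$$\sum_{m\in K',\,j\in J}C_{mj}\ge\delta s_0\omega_0/4 .$$
This can be checked by sorting the row sums over $J$.

Call a sign matrix balanced if every submatrix with $\omega_0$ rows and at most $C_0s_0$ columns has a sum of absolute value less than $\delta s_0\omega_0/4$. By Hoeffding's inequality, a uniform sign matrix is unbalanced with probability at most
$$2N^{\omega_0}(p_0+1)^{C_0s_0}\exp\{-\delta^2s_0\omega_0/(32C_0)\}.\tag{10}$$
Both $s_0$ and $\omega_0$ grow polynomially, so (10) decays faster than every power of $p$. If $C$ is uniform, (10) bounds the alarm probability however $J$ is chosen.

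Under $\mathcal D(\omega_1)$, suppose that (9) holds and that the matrix was balanced before being overwritten. Take $K'\subset K$. The columns in $J\cap S$ contribute at least $\delta s_0\omega_0/2$, and those in $J\setminus S$ contribute more than $-\delta s_0\omega_0/4$. The alarm probability is therefore at least $\delta/2$ for large good $p$.

*Step 3: blocks can be generated from a hypergraph.* Take a $d$-uniform hypergraph on $3N$ vertices, split into fixed parts $V_0,V_1,V_2$ of size $N$. Identify $V_1$ with the rows. A *guess* consists of integers $\omega_1,\omega_2\in[\omega_0,\omega]$ and distinct vertices $z_1,\dots,z_{d-2}\in V_0$.

Under $H_1$, each part contains at least $\omega_0$ clique vertices with probability tending to one. Condition on such a clique $\mathcal K$. Fix a correct guess, meaning that $\omega_i=|\mathcal K\cap V_i|$ for $i=1,2$ and that every $z_i$ lies in $\mathcal K$.

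For $1\le u\le d-1$, form a *pool* with one column for each $u$-subset $T$ of $V_2$. Its entry in row $m$ is $+1$ if
$$\{m\}\cup T\cup\{z_1,\dots,z_{d-1-u}\}$$
is an edge, and $-1$ otherwise. Distinct entries, within or across pools, use distinct edges. Call a column planted if $T\subset\mathcal K$. Planted columns equal $+1$ on $\mathcal K\cap V_1$, and all other entries are independent uniform signs. The planted fraction of pool $u$ is
$$f_u=\binom{\omega_2}u\Big/\binom Nu\ge c_dN^{-u(1/2+\zeta)},$$
where $c_d>0$ depends only on $d$. Thus the pools share the same planted rows but have different planted fractions.

We generate $L$ blocks together. Draw their vectors $W$ from the marginal law, independently of the hypergraph, and compute all $Lp_0$ posterior probabilities $\epsilon_j$. Abort if $\sum_j\epsilon_j^2>N^{-2}$. By (8), this has probability at most $LN^2p^{-c}=o(1)$. Otherwise $\epsilon_j\le1/N\le f_1$, and we may define
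$$u(j)=\max\{u\le d-1:\ f_u\ge\epsilon_j\}.$$
Independently for each $j$, make a request with probability $\epsilon_j/f_{u(j)}$. A request assigns to $j$ a uniformly chosen unused column of pool $u(j)$; abort if none remains. If no request is made, assign a fresh uniform column. Finally, permute the rows of each block independently and uniformly.

Let $n_u$ be the number of requests to pool $u$. If $u(j)=u<d-1$, then $\epsilon_j>f_{u+1}$. Since $(2u+1)\zeta\le1/2$,
$$E(n_u\mid W)\le\frac{\sum_j\epsilon_j^2}{f_uf_{u+1}}=O\big(N^{-2+(2u+1)(1/2+\zeta)}\big)=O(N^{u-1}).$$
For the last pool, $n_{d-1}\le Lp_0\le N^{d-2}$. Therefore
$$E\sum_{u}n_u\Big/\binom Nu=O(1/N),\tag{11}$$
and the probability of exhausting a pool tends to zero.

For an urn with $m$ balls of two colors, the color sequences of $l$ draws with and without replacement differ by at most $4l/m$ in total variation (Diaconis and Freedman, 1980, Theorem 4). By (11), at a total variation cost of $o(1)$, we may treat the requested columns as planted independently, with probability $f_u$ in pool $u$. Given $W$, variable $j$ then receives a planted column with probability exactly $\epsilon_j$, independently over $j$. This is the conditional law of $S$ given $W$.

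No column is reused, so the entries have the required law given the planted indicators. The generated blocks are thus within $o(1)$, in total variation, of $L$ independent draws from $\mathcal D(\omega_1)$.

*Step 4: the test.* Given the hypergraph, try every $p$ with $\lfloor p^\nu\rfloor=N$ and every guess. Generate $L$ blocks for each, and reject $H_0$ if any block raises an alarm. There are polynomially many trials, each taking polynomial time.

Under $H_0$, the choices of columns and the decisions to abort are independent of the edges. Every generated matrix is therefore uniform, and (10) shows that the type I error tends to zero. Under $H_1$, along the values of $N$ arising from good $p$, the type II error is at most $(1-\delta/2)^L+o(1)\to0$. This contradicts Condition 2. ∎

### B.3 Proof of (c)

We modify the parameters and Step 3. Choose $\kappa'$ so that $(\sqrt r+\sqrt{A'})^2<D'-A'$, which implies $2A'<D'$. For a small rational $c>0$, take $d=2$, $\nu=2A'+c$, and a positive rational $\zeta<c/(4\nu)$. Then $GN\le h\le M$, so Steps 1 and 2 apply. There is now a single pool, with $f_1\ge p^{-A'-c}$ and $Nf_1\ge p^{A'+c/4}$ for large $p$.

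Instead of aborting when $\sum_j\epsilon_j^2$ is large, replace $\epsilon_j$ by zero whenever $W_j>\mu+\mu_{A'+c}$. This changes the target law by at most $Ls_0p^{-A'-c}=o(1)$ in total variation. If $c$ is small enough, the remaining probabilities satisfy
$$\epsilon_j\le p^{A'-D'+r+2\sqrt{r(A'+c)}+o(1)}\le p^{-A'-c}\le f_1.$$
The expected number of requests is at most $Ls_0/f_1=o(N)$, which replaces (11). The rest of the proof is unchanged. ∎

## Appendix C. Remaining proofs

**Proof of Proposition 2.3.** Take $S\subset H$ with $|S|=s$ and $|H|=h$, and set $\theta_j=\log p$ on $S$. Divide $H\setminus S$ into $k$ nearly equal parts $B_1,\dots,B_k$. Put $\mathcal X_m=H\setminus B_m$ for $m\le k$, and $\mathcal X_m=H$ otherwise. This pair belongs to $\Theta$.

We have $\widetilde W_j=W_j$ on $S$ and $|\widetilde W_j|\ge(1-w_m)|W_j|$ on $B_m$. Fix $0<q<q'<\gamma-\alpha$. With probability tending to one, every $B_m$ contains at least $p^{\gamma-\kappa-q'+o(1)}$ variables with $|W_j|>\mu_{q'}$, by (3). Also, with probability tending to one, all but $o(s)$ elements of $S$ have $|Z_j|\le(\log p)^{1/4}$.

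At least half of the indices $m\le k$ have $w_m\le2/k$. If $\lambda\le\mu_q$, their parts contribute a loss of at least $p^{\gamma-q'+o(1)}\gg s\log p$. If $\lambda>\mu_q$, then
$$\theta_j-\hat\theta^{\rm MPL}_j\ge\min(\log p,\ \mu_q-Z_j)\qquad(j\in S),$$
and the loss is at least $(2q-o(1))s\log p$. Let $q\uparrow\gamma-\alpha$. ∎

**Proof of Theorem 2.4.** Let $P_\beta$ be the law of one observation. Define an auxiliary law $P'_\beta$ by drawing $Y_i$ from its law at $\beta=0$, and then $X_i\sim N(e_i\beta,I_p)$. Put $u=X_i^\top\beta$ and $\psi(u)=b(u)-b(0)-b'(0)u$, so that $0\le\psi(u)\le Cu^2$ for a constant $C$.

The densities of $P_\beta$ and $P'_\beta$ relative to $P_0$ are $\exp\{e_iu-\psi(u)\}$ and $\exp\{e_iu-e_i^2\|\beta\|_2^2/2\}$. Since $|\exp(-x)-\exp(-y)|\le x+y$ for $x,y\ge0$, their squared Hellinger distance is at most
$$E_0\Big[\exp(e_iu)\big\{\psi(u)/2+e_i^2\|\beta\|_2^2/4\big\}^2\Big]=O(\|\beta\|_2^4).$$
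The last step uses the Cauchy–Schwarz inequality and $E_0\exp(2e_iu)=E\exp\{\psi(2u)\}=O(1)$. As $n\|\beta\|_2^4\le(\log n)^{-4}$, the two $n$-sample laws are uniformly $o(1)$ apart in total variation. The loss is bounded, so we may work under $P'_\beta$.

Under this law, $X^\top e/\|e\|_2\sim N(\|e\|_2\beta,I_p)$ given $Y$. Moreover, $\|e\|_2^2/\{nb''(0)\}\to1$ in probability, and the law of $e$ does not depend on $\beta$. The upper bounds follow from Theorem 2.1.

For the lower bounds, let $W\sim N(\theta,I_p)$ with $\theta$ as in (6), where $r<1$. Fix $\delta>0$, put $a^2=(1+\delta)nb''(0)$, and set $\beta=\theta/a$. By Condition 3, $\|\beta\|_2\le n^{-1/4}/\log n$ for large $p$.

Draw $Y$ from its law at $\beta=0$. With probability tending to one, $0<\|e\|_2\le a$. On this event, put $\bar e=e/\|e\|_2$ and
$$\bar W=\frac{\|e\|_2}aW+\Big(1-\frac{\|e\|_2^2}{a^2}\Big)^{1/2}Z',\qquad X=\bar e\,\bar W^\top+(I_n-\bar e\bar e^\top)\Gamma,$$
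where $Z'$ and the $n\times p$ matrix $\Gamma$ have independent standard normal entries. Given $Y$, the rows of $X$ are independent with laws $N(e_i\beta,I_p)$, as required.

Given an estimator $\hat\beta$, let $\hat\theta$ be the projection of $a\hat\beta$ onto the convex set $\{v\in[0,\mu]^p:\sum_jv_j\le s\mu\}$, and let $\hat\theta=0$ off the event above. This set contains $\theta$ and has squared diameter at most $2s\mu^2\le4s\log p$. Hence
$$\frac{E\|\hat\theta-\theta\|_2^2}{2s\log p}\le(1+\delta)R_{\rm GLM}(\hat\beta)+o(1).$$
The construction takes polynomial time. Apply Proposition B.1, and then let $\delta\downarrow0$ and $r$ increase to its bound. ∎
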